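\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\Prob{\mathbb P}
\newcommand\one{\mathbf 1}
\newcommand\cB{\mathcal B}
\newcommand\cD{\mathcal D}
\newcommand\cE{\mathcal E}
\newcommand\cG{\mathcal G}
\newcommand\cK{\mathcal K}
\newcommand\cP{\mathcal P}
\newcommand\cQ{\mathcal Q}
\newcommand\lb{\lfloor\beta\rfloor}
\newcommand\lgam{\lfloor\gamma\rfloor}
\newcommand\dist{\mathrm{dist}}
\newcommand\eps{\epsilon}

\begin{document}
\sloppy
\title{\bf Optimal learning rates under the margin condition on rough supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

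\begin{abstract}
Audibert and Tsybakov obtained the classification rate $n^{-\beta(1+\alpha)/(2\beta+d)}$ for a $\beta$-H\"older regression function on $\R^d$, margin exponent $\alpha$, and a marginal satisfying the strong density assumption. For $\beta\le1$ it is enough that balls of radius $r$ centered on the support have mass at least of order $r^s$, and then $s$ replaces $d$. We show that this extension fails for every $\beta>1$. For $0<\alpha\le s$ the minimax rate under this minimal mass assumption is $n^{-\beta(1+\alpha)/(2\beta+s+\alpha(\beta-1))}$, which is always slower than $n^{-1}$. The rate is the same for Ahlfors regular marginals of dimension $s\le d-1$, whereas the extension is valid for those of dimension $s>d-1$. We also find the minimax rate for regular marginals on graphs of smoothness $\gamma$, when $1\le\gamma\le\beta$ and $\alpha\gamma\le s$. It equals $n^{-\beta(1+\alpha)/(2\beta+s)}$ if and only if $\gamma\ge1+\alpha\beta(\beta-1)/s$. If the regression function equals $1/2$ with probability zero, the extension still fails under minimal mass, and we find the minimax rate for $d\ge2$ and $\alpha\le s\le d-1+\alpha$. One plug-in classifier, which depends only on the H\"older class, attains all these rates.
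\end{abstract}

\noindent{\bf Short title.} Classification on Rough Supports

\section{Introduction}

Let $(X,Y)$ have distribution $P$ on $\R^d\times\{0,1\}$. Write $P_X$ for the law of $X$ and $\eta(x)=P(Y=1|X=x)$ for the regression function. The error $R(f)=P(Y\ne f(X))$ is smallest for the Bayes rule $f^*=\one_{\{\eta\ge1/2\}}$. A classifier $\hat f_n$, built from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, has excess risk
$$
\cE(\hat f_n)=\E R(\hat f_n)-R(f^*)=2\,\E\big(|\eta(X)-1/2|\,\one_{\{\hat f_n(X)\ne f^*(X)\}}\big).
$$
We use the margin assumption of Mammen and Tsybakov (1999) in the form given to it by Audibert and Tsybakov (2005), a paper that we cite as AT.

\medskip
{\bf Assumption (MA).} {\it For some $C_0>0$ and $\alpha>0$,}
$$
P_X\big(0<|\eta(X)-1/2|\le t\big)\le C_0t^\alpha,\qquad\forall\ t>0.
$$

Suppose that $\eta$ has H\"older smoothness $\beta$. AT establish the two rates
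\begin{equation}\label{AT}
n^{-\frac{\beta(1+\alpha)}{2\beta+d}}\qquad\text{and}\qquad n^{-\frac{\beta(1+\alpha)}{2\beta+d+\alpha\beta}}.
\end{equation}
The second is the minimax rate when $P_X$ is only known to be supported in a given compact set. The first holds under the {\it strong density assumption}: $P_X$ has a density bounded away from zero and infinity on a regular support. AT prove that it is optimal for $\alpha\beta\le d$. It can be faster than $n^{-1}$. We ask how far the strong density assumption can be weakened while keeping the first rate. There are two standard candidates. Both involve a dimension $0<s\le d$ and a constant $\kappa>0$, and $\cB(x,r)$ denotes the closed Euclidean ball.

\medskip
{\bf Assumption (MM).} {\it (Minimal mass.) For all $x$ in the support of $P_X$ and $0<r\le1$, we have $P_X(\cB(x,r))\ge\kappa r^s$.}

\medskip
{\bf Assumption (AR).} {\it (Ahlfors regularity.) For the same $x$ and $r$, we have $\kappa r^s\le P_X(\cB(x,r))\le\kappa^{-1}r^s$.}

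\medskip
Up to constants and the location of the support, the strong density assumption is (AR) with $s=d$. It is also (MM) with $s=d$ together with a bounded density. For $\beta\le1$, Assumption (MM) alone gives the rate
\begin{equation}\label{naive}
n^{-\frac{\beta(1+\alpha)}{2\beta+s}},
\end{equation}
and conditions of this kind are the usual setting for nearest neighbor rules [Chaudhuri and Dasgupta (2014), Gadat, Klein and Marteau (2016), Reeve and Brown (2017), Kpotufe and Martinet (2021)]. In least squares regression the restriction $\beta\le1$ is not needed. The squared error has order $n^{-2\beta/(2\beta+s)}$ on smooth manifolds [Bickel and Li (2007)] and, up to logarithms, on arbitrary sets of box-counting dimension $s$ [Nakada and Imaizumi (2020), Hamm and Steinwart (2021)]. One might therefore expect (\ref{naive}) for all $\beta$.

We show that this is false. For $\beta>1$ and $0<\alpha\le s$, the minimax rate under (MM) is
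\begin{equation}\label{new}
n^{-\frac{\beta(1+\alpha)}{2\beta+s+\alpha(\beta-1)}}.
\end{equation}
It lies strictly between the two rates (\ref{AT}) written with $s$ in place of $d$. Assumption (AR) does not improve it if $s\le d-1$, and restores (\ref{naive}) if $s>d-1$. In codimension at least one, what restores (\ref{naive}) is smoothness of the support. For regular marginals on graphs of smoothness $\gamma$, with $1\le\gamma\le\beta$ and $\alpha\gamma\le s$, we find the minimax rate, and it equals (\ref{naive}) exactly when
\begin{equation}\label{thr}
\gamma\ \ge\ 1+\frac{\alpha\beta(\beta-1)}{s}.
\end{equation}
The required smoothness of the support thus grows with the margin exponent. It is close to $1$ for small $\alpha$ and reaches $\beta$ when $\alpha\beta=s$. Berenfeld and Hoffmann (2021) ask a related question, whether the regularity of a manifold limits density estimation, and show that it does not for curves.

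Assumption (MA) puts no bound on the mass of the {\it ties} $\{\eta=1/2\}$, and the lower bound in (\ref{new}) uses this freedom. In Section 4 we forbid ties. Under (MM), for $d\ge2$ and $\alpha<s\le d-1+\alpha$, the minimax rate then lies strictly between (\ref{naive}) and (\ref{new}), and we determine it. So the convention about ties changes the minimax exponent, but the failure of (\ref{naive}) does not depend on it.

The mechanism is as follows. Take a flat piece of the support of diameter $r$, and lift a patch of diameter $\delta\ll r$ to height $\delta^\gamma$. A $\beta$-smooth function that vanishes on the flat part can have normal derivative $\pm r^{\beta-1}$. Its value on the patch is then $\pm r^{\beta-1}\delta^\gamma$, which may be much larger than $\delta^\beta$, and only observations in the patch reveal the sign. Such patches carry a fraction $(\delta/r)^s$ of the mass. This is too little to affect the $L_2$ rate, but under (MA) the excess risk comes from a small set anyway. Our upper bounds show that no configuration is worse. The exponential inequality on which AT rely is no longer available at every point with the usual bandwidth. We replace it by a bound on the mass of the points where estimation is difficult (Theorem \ref{th:tail}).

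\section{Notation and definitions}

From now on $\beta>1$, $\alpha>0$ and $0<s\le d$. The letters $c,C$ denote positive constants that depend only on the parameters of the classes under consideration, and $a\asymp a'$ means $ca'\le a\le Ca'$. As in AT, $\lb$ is the largest integer strictly less than $\beta$. The usual integer part of $a$ is $[a]$.

The H\"older class $\Sigma(\beta,L,\R^d)$ consists of the $\lb$ times continuously differentiable functions $g$ such that
$$
|g(x')-g_x(x')|\le L\|x'-x\|^\beta,\qquad\forall\ x,x'\in\R^d,
$$
where $g_x$ is the Taylor polynomial of degree $\lb$ at $x$. Set
$$
\cG=\{g\in\Sigma(\beta,L,\R^d):\ \sup|g|\le1/2\},\qquad \zeta=\eta-1/2 .
$$
Our smoothness assumption is $\zeta\in\cG$. Thus $\eta$ is defined, smooth and $[0,1]$-valued on all of $\R^d$.

Let $g\in\cG$ and $\|x-z\|\le r\le1$. Then $|g_x|\le C$ on $\cB(x,1)$ and $|g_x-g_z|\le Cr^\beta$ on $\cB(x,r)$. By equivalence of norms on polynomials of bounded degree, for each fixed $A\ge1$,
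\begin{equation}\label{grad}
\sup_{\cB(x,A)}\|\nabla g_x\|\le C,\qquad \sup_{\cB(x,Ar)}\|\nabla(g_x-g_z)\|\le Cr^{\beta-1}.
\end{equation}
In particular, the functions in $\cG$ have a common Lipschitz constant.

\begin{defn}
Let $s\le d-1$, $k=\lceil s\rceil$, $\gamma\ge1$ and $\Lambda>0$. The {\bf graph assumption of order $\gamma$} holds if, in some orthonormal coordinates,
$$X=\Phi(U),\qquad \Phi(u)=(u,\varphi(u)),$$
where the law of $U\in\R^k$ satisfies (AR) with exponent $s$, and the components of $\varphi:\R^k\to\R^{d-k}$ belong to $\Sigma(\gamma,\Lambda,\R^k)$ and are bounded by $\Lambda$.
\end{defn}

For integer $s$, this says that $U$ satisfies the strong density assumption. The map $\Phi$ is bi-Lipschitz, so $P_X$ satisfies (AR) with another constant. Neither $\varphi$ nor the coordinates are known to the statistician.

\begin{defn}
Among the distributions $P$ such that $\zeta\in\cG$ and (MA) holds, let $\cP_M$, $\cP_A$ and $\cP_\gamma$ be those satisfying, respectively, (MM), (AR) and the graph assumption of order $\gamma$. Let $\cP_M^\circ$, $\cP_A^\circ$ and $\cP_\gamma^\circ$ be their subclasses where $P_X(\eta(X)=1/2)=0$.
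\end{defn}

We use the linear estimator that balances variance and worst-case bias given the design [cf. Sacks and Ylvisaker (1978), Donoho (1994)]. For $x\in\R^d$ and $W\in\R^n$, let
$$
B_x(W)=\sup_{g\in\cG}\Big|g(x)-\sum_{i=1}^nW_ig(X_i)\Big| .
$$

\begin{defn}
Let $W(x)$ be the minimizer of $\|W\|^2+B_x(W)^2$. Define
$$
\hat\eta_n^*(x)=\frac12+\sum_{i=1}^nW_i(x)\Big(Y_i-\frac12\Big),\qquad \hat f_n^*=\one_{\{\hat\eta_n^*\ge1/2\}} .
$$
\end{defn}

The criterion is strictly convex and coercive in $W$, and jointly continuous in $(W,x,X_1,\dots,X_n)$. Hence $W(x)$ is unique and depends continuously on $x$ and the design. The classifier uses only $\beta$ and $L$. Its accuracy at $x$ is governed by the modulus
$$
\omega_n(x)=\sup\Big\{g(x):\ g\in\cG,\ \sum_{i=1}^ng(X_i)^2\le1\Big\}\in(0,1/2].
$$

All our rates have the form
$$
\psi_n(b)=n^{-\frac{b(1+\alpha)}{2b+s}}
$$
for an {\it effective smoothness} $b$. The rate (\ref{naive}) is $\psi_n(\beta)$. We say that $\psi_n(b)$ is an {\it upper bound} on $\cP$ if
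$$\sup_{P\in\cP}\cE(\hat f_n^*)\le C\psi_n(b),\qquad\forall\ n\ge1,$$
whatever the values of $L,C_0,\kappa,\Lambda$. We say that it is a {\it lower bound} on $\cP$ if
$$\inf_{\hat f_n}\sup_{P\in\cP}\cE(\hat f_n)\ge c\psi_n(b),\qquad\forall\ n\ge1,$$
for every $L>0$, provided that $\kappa$ is small enough and $C_0,\Lambda$ are large enough. These thresholds depend only on $d,s,\alpha,\beta,\gamma,L$. If both properties hold, $\psi_n(b)$ is the {\it optimal rate} on $\cP$.

\section{Optimal rates: minimal mass, regular marginals and graphs}

We begin with the inequality behind all the upper bounds. In it, $X$ is independent of the sample, and the probability refers to both.

\begin{thm}\label{th:tail}
Assume one of the following:
\begin{enumerate}
\item[(a)] (MM) holds, and $\gamma=1$;
\item[(b)] the graph assumption of order $\gamma$ holds, and $1\le\gamma\le\beta$;
\item[(c)] (AR) holds with $s>d-1$, and $\gamma=\beta$.
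\end{enumerate}
There exist $C_1,C_2,c>0$ with the following properties. Let $0<\delta\le r\le1$, and let $S$ be a Borel set covered by $N$ balls of radius $r$. If $\tau\ge\max\{(n\delta^s)^{-1/2},\delta^\beta,r^{\beta-1}\delta^\gamma\}$, then
\begin{equation}\label{tail1}
\Prob\big(\omega_n(X)>C_1\tau,\ X\in S\big)\le\frac{C_2N}{n\tau^2}+C_2e^{-cn\delta^s}.
\end{equation}
If $\tau\ge\max\{(n\delta^s)^{-1/2},\delta^\gamma\}$, then
\begin{equation}\label{tail2}
\Prob\big(\omega_n(X)>C_1\tau\big)\le C_2e^{-cn\delta^s}.
\end{equation}
\end{thm}
\begin{proof} See Section \ref{sec:tail}. \end{proof}

Inequality (\ref{tail2}) is the usual balance of bias and variance, and it only exploits smoothness $\gamma$. Inequality (\ref{tail1}) says that the bias can be reduced by the factor $r^{\beta-1}$, at the price of a set of mass $O(1/(n\tau^2))$ in each ball of radius $r$. It leads to the effective smoothness
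$$
b_\gamma=\frac{s(\beta+\gamma-1)}{s+\alpha(\beta-1)} .
$$

\begin{thm}\label{th:mm}
If $\alpha\le s$, the optimal rate on $\cP_M$ is
$$\psi_n(b_1)=n^{-\frac{\beta(1+\alpha)}{2\beta+s+\alpha(\beta-1)}}.$$
\end{thm}

The proofs of this theorem and of those that follow are in Sections \ref{sec:up} and \ref{sec:low}. The exponent in Theorem \ref{th:mm} equals $(1+\alpha)/(2+\alpha+(s-\alpha)/\beta)$. It is therefore at most $(1+\alpha)/(2+\alpha)<1$, however large $\beta$ is. For $\alpha<s$ the rate is strictly faster than the Lipschitz rate $n^{-(1+\alpha)/(2+s)}$. For $\alpha=s$ the two coincide, and smoothness beyond Lipschitz is of no use.

\begin{rem}
The case $\alpha>s$ is degenerate. Suppose that $|\zeta(x)|=t>0$ at a point of the support. Then $t/2\le|\zeta|\le2t$ on $\cB(x,ct)$, so $\kappa(ct)^s\le C_0(2t)^\alpha$. This forces $t\ge t_0$ for a constant $t_0>0$. By (MM) and Hoeffding's inequality, the majority vote over $\cB(x,ct_0)$ has excess risk at most $Ce^{-cn}$.
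\end{rem}

Adding an upper bound on the mass of balls helps only in codimension less than one.

\begin{thm}\label{th:ar}
(i) If $s\le d-1$ and $\alpha\le s$, the optimal rate on $\cP_A$ is $\psi_n(b_1)$.

(ii) If $s>d-1$, then $\psi_n(\beta)$ is an upper bound on $\cP_A$ for every $\alpha>0$. It is the optimal rate if $\alpha\beta\le s$.
\end{thm}

For $s=d$, part (ii) is the result of AT (their Theorems 3.3 and 3.5). Its extension to $s>d-1$ rests on the known fact that such measures cannot concentrate near the zeros of a polynomial [cf. Jonsson and Wallin (1984)]. Part (i) shows that this range of $s$ cannot be enlarged. For $s\le d-1$, the next theorem gives the exact effect of the smoothness of the support.

\begin{thm}\label{th:graph}
Let $s\le d-1$, $1\le\gamma\le\beta$ and $\alpha\gamma\le s$. The optimal rate on $\cP_\gamma$ is $\psi_n(\min\{\beta,b_\gamma\})$. It equals $\psi_n(\beta)$ if and only if (\ref{thr}) holds.
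\end{thm}

The theorem covers every $\gamma\in[1,\beta]$ throughout the range $\alpha\beta\le s$ of the lower bound of AT. For example, take $\alpha=1$, $\beta=2$ and $s=3$. The rate is $n^{-4/7}$ on graphs of smoothness $\gamma\ge5/3$, and it slows down to $n^{-1/2}$ on Lipschitz graphs. As in AT, the marginals in our lower bounds depend on $n$ and have disconnected supports.

\section{Optimal rates without ties}

We now assume that $P_X(\eta(X)=1/2)=0$. Equivalently, (MA) holds with the condition $0<|\eta(X)-1/2|$ removed. For $\alpha\gamma\le s$, put
$$
b_\gamma^\circ=\gamma+\frac{(\beta-1)(s-\alpha\gamma)}{s-\alpha\gamma+\alpha(\beta-1)},
\qquad\text{so that}\qquad b_1^\circ=\frac{s\beta-\alpha}{s+\alpha(\beta-2)} .
$$

\begin{thm}\label{th:noties}
Let $\alpha\le s$. Then $\psi_n(b_1^\circ)$ is an upper bound on $\cP_M^\circ$. It is the optimal rate if $d\ge2$ and $s\le d-1+\alpha$. If, in addition, $s=d$, the lower bound remains true for absolutely continuous marginals.
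\end{thm}

We have $b_1<b_1^\circ<\beta$ for $\alpha<s$, and $b_1=b_1^\circ=1$ for $\alpha=s$. Also $\alpha b_1^\circ\le s$, so the rate is again no faster than $n^{-(1+\alpha)/(2+\alpha)}$. Recall that the strong density assumption amounts to (MM) with $s=d$ and a bounded density. For $d\ge2$ and $1\le\alpha\le d$, the theorem shows that removing the bound on the density from this formulation destroys the super-fast rates of AT, even without ties.

The loss also occurs for regular marginals on graphs.

\begin{thm}\label{th:noties2}
Let $s\le d-2$, $1\le\gamma\le\beta$ and $\alpha\gamma\le s$. Then $\psi_n(b_\gamma^\circ)$ is a lower bound on $\cP_\gamma^\circ$. For $\gamma=1$ it is the optimal rate, both on $\cP_\gamma^\circ$ and on $\cP_A^\circ$.
\end{thm}

This lower bound is slower than (\ref{naive}) whenever
$$(\gamma-1)(s-\alpha\gamma)<\alpha(\beta-1)(\beta-\gamma).$$
If $\alpha\beta=s$, this is the case for all $\gamma<\beta$. We do not have a matching upper bound for $\gamma>1$. Nor do we determine the optimal rate on $\cP_M^\circ$ when $d=1$ or $s>d-1+\alpha$.

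\section{Auxiliary lemmas}

The first lemma reduces the excess risk to the distribution of $\omega_n(X)$. The duality in its proof is classical [cf. Donoho (1994)], and the last step is the peeling argument of Theorem 3.1 in AT.

\begin{lem}\label{lem:red}
If $\zeta\in\cG$ and (MA) holds, then for any $a>0$
\begin{equation}\label{red}
\cE(\hat f_n^*)\le Ca^{1+\alpha}+C\,\E\Big(|\zeta(X)|\,e^{-\zeta(X)^2/\omega_n(X)^2}\one_{\{\omega_n(X)>a\}}\Big).
\end{equation}
\end{lem}
\begin{proof}
Fix $x$ and the design. Write $\omega=\omega_n(x)$ and $\mathbf g=(g(X_i))_{i\le n}$. The function
$$\phi(y)=\sup\{g(x):\ g\in\cG,\ \|\mathbf g-y\|\le1\}$$
is concave on $\R^n$ and finite on the unit ball, with $\phi(0)=\omega$. Let $W$ be a supergradient at $0$. For $g\in\cG$ and $\|v\|\le1$ we have $g(x)\le\omega+W^T(\mathbf g+v)$. Minimizing over $v$ and using the symmetry of $\cG$ gives $B_x(W)+\|W\|\le\omega$. The reverse inequality holds for every $W$, by the Cauchy--Schwarz inequality. Thus $\omega=\min_W(B_x(W)+\|W\|)$, which also shows that $\omega$ is continuous in $x$ and the design.

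It follows that $B_x(W(x))\le\omega$ and $\|W(x)\|\le\omega$. By Hoeffding's inequality, for $y\ge\omega$,
$$
\Prob\big(|\hat\eta_n^*(x)-\eta(x)|\ge y\ \big|\ X_1,\dots,X_n\big)\le2e^{-2(y-\omega)^2/\omega^2}\le2e^2e^{-y^2/\omega^2}.
$$
The last bound is trivial for $y<\omega$. If $\hat f_n^*(x)\ne f^*(x)$, then $|\hat\eta_n^*(x)-\eta(x)|\ge|\zeta(x)|$. Hence $\cE(\hat f_n^*)\le C\E(|\zeta(X)|e^{-\zeta(X)^2/\omega_n(X)^2})$. By (MA), the part of this expectation where $\omega_n(X)\le a$ is at most
$$
C_0a^{1+\alpha}+\sum_{j\ge1}C_0(2^ja)^{1+\alpha}e^{-4^{j-1}}\le Ca^{1+\alpha}.
$$
\end{proof}

The next lemma bounds the number of coordinates at which a nearly finite-dimensional family can be large. It uses a basis of almost maximal determinant, as in Auerbach's lemma and the barycentric spanners of Awerbuch and Kleinberg (2008).

\begin{lem}\label{lem:env}
Let $\mathcal I$ be finite, let $V\subset\R^{\mathcal I}$ be a subspace of dimension at most $M$, and let $\tau>0$. Suppose that every vector $g$ in a nonempty set $K\subset\R^{\mathcal I}$ satisfies $\sum_ig_i^2\le2$, and that $\max_i|g_i-v_i^g|\le\tau$ for some $v^g\in V$. Then
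$$
\mathrm{card}\Big\{i:\ \sup_{g\in K}|g_i|>(4M+1)\tau\Big\}\le2M/\tau^2 .
$$
\end{lem}
\begin{proof}
The vectors $v^g$ form a bounded set whose span has dimension $m\le M$. The case $m=0$ is trivial. Otherwise, choose $g^1,\dots,g^m\in K$ so that $|\det(v^{g^1},\dots,v^{g^m})|$, computed in this span, is at least half its supremum. By Cramer's rule, each $v^g$ is a combination of these vectors with coefficients in $[-2,2]$.

Suppose that $|g_i^j|\le\tau$ for all $j\le m$. Then $|v_i^{g^j}|\le2\tau$ for all $j$, and so $|g_i|\le(4m+1)\tau$ for every $g\in K$. For each $j$, at most $2/\tau^2$ indices $i$ have $|g_i^j|>\tau$.
\end{proof}

The lower bounds use the following version of Assouad's lemma.

\begin{lem}\label{lem:ass}
Let $P_\sigma$, $\sigma\in\{-1,1\}^m$, have a common marginal $P_X$ and regression functions $\eta_\sigma$ with values in $[1/4,3/4]$. Let $S_1,\dots,S_m$ be disjoint sets of $P_X$-mass at least $w$, with $\sigma_j(\eta_\sigma-1/2)\ge t>0$ on $S_j$. Suppose that
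\begin{equation}\label{info}
n\int(\eta_\sigma-\eta_{\sigma'})^2dP_X\le1
\end{equation}
whenever $\sigma$ and $\sigma'$ differ in one coordinate. Then every classifier has excess risk at least $c\,mwt$ under some $P_\sigma$, where $c>0$ is absolute.
\end{lem}
\begin{proof}
Let $\sigma,\sigma'$ differ only in coordinate $j$. The Kullback divergence between the laws of the two samples is at most $16/3$, by (\ref{info}). For $x\in S_j$, the label $\hat f_n(x)$ is a test between them. Its two error probabilities sum to at least $e^{-16/3}/2$ [Tsybakov (2009), Theorem 2.2]. An error at $x$ costs at least $2t$. Integrate over $S_j$, sum over $j$, and average over $\sigma$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{th:tail}}\label{sec:tail}

In cases (a) and (c), put $k=d$ and $U=X$, and let $\Phi$ be the identity. Let $\Phi_u$ be the Taylor polynomial of $\Phi$ of degree $\lgam$ at $u$. It is constant if $\gamma=1$. In all three cases
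\begin{equation}\label{Phi}
\|\Phi(u')-\Phi_u(u')\|\le C\|u'-u\|^\gamma,\qquad\|\Phi(u')-\Phi(u)\|\le C\|u'-u\| .
\end{equation}
Let $l=\lb\lgam$, and let $Z(u)$ be the vector of monomials of degree at most $l$ on $\R^k$.

Write $X_{n+1}=X$ and $X_i=\Phi(U_i)$ for $i\le n+1$. Define
$$
\cK=\Big\{g\in\cG:\ \sum_{j=1}^{n+1}g(X_j)^2\le2\Big\},\qquad\Omega_i=\sup_{g\in\cK}g(X_i).
$$
The $\Omega_i$ are measurable for the same reason as $\omega_n$. Since $|g|\le1/2$ on $\cG$, we have $\omega_n(X)\le\Omega_{n+1}$.

\medskip
{\it Step 1: local weights.} We claim that there is $c_1>0$ such that
\begin{equation}\label{gram}
\E\Big(q\big((U-u)/\delta\big)^2\one_{\{\|U-u\|\le\delta\}}\Big)\ge c_1\delta^s
\end{equation}
for all $u$ in the support of $U$, all $0<\delta\le1$, and all polynomials $q$ of degree at most $l$ whose coefficient vector has norm one.

In case (a) we have $l=0$, and this is (MM). In cases (b) and (c) we have $s>k-1$. Suppose that the claim fails along a sequence of laws, points, radii and polynomials. Restrict the laws of $(U-u)/\delta$ to the closed unit ball and divide them by $\delta^s$. The resulting measures have total mass in $[\kappa,1/\kappa]$, and give mass at most $C\rho^s$ to any ball of radius $\rho$. Along a subsequence they converge weakly to a measure $\mu$ with the same properties, and the polynomials converge to some $q\ne0$ with $\int q^2d\mu=0$. The zero set of $q$ has Hausdorff dimension at most $k-1<s$, so it is $\mu$-null. This contradiction proves (\ref{gram}).

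For $j\ne i$, put $Z_{ij}=Z((U_j-U_i)/\delta)\one_{\{\|U_j-U_i\|\le\delta\}}$. Let $H_i=\sum_{j\ne i}Z_{ij}Z_{ij}^T$, and let $N_i$ be the number of $j\ne i$ with $\|U_j-U_i\|\le\delta$. Call $i$ {\it good} if the smallest eigenvalue of $H_i$ is at least $c_1n\delta^s/2$ and, in cases (b) and (c), $N_i\le2n\delta^s/\kappa$. Then
\begin{equation}\label{good}
\Prob(i\text{ is not good})\le Ce^{-cn\delta^s}.
\end{equation}
In case (a) this is Chernoff's bound for $H_i=N_i$. In the other cases, condition on $U_i$. Each entry of $H_i$, including $N_i$, is a sum of $n$ independent variables bounded by $1$, with variances at most $\delta^s/\kappa$. Bernstein's inequality and (\ref{gram}) give (\ref{good}).

For good $i$, set $a_{ij}=Z(0)^TH_i^{-1}Z_{ij}$. These weights vanish unless $\|U_j-U_i\|\le\delta$, and satisfy
\begin{equation}\label{weights}
\sum_{j\ne i}a_{ij}q(U_j)=q(U_i)\ \ \text{if }\deg q\le l,\qquad
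\sum_{j\ne i}a_{ij}^2\le\frac C{n\delta^s},\qquad\sum_{j\ne i}|a_{ij}|\le C.
\end{equation}
Indeed, the sum of squares equals $Z(0)^TH_i^{-1}Z(0)$. The last sum equals $1$ in case (a), and is bounded by the Cauchy--Schwarz inequality otherwise.

\medskip
{\it Step 2: the residuals.} For good $i$ and a function $h$ on $\R^d$, let
$$T_ih=h(X_i)-\sum_{j\ne i}a_{ij}h(X_j).$$
If $p$ is a polynomial of degree at most $\lb$, then $p\circ\Phi_{U_i}$ has degree at most $l$. By (\ref{weights}) and (\ref{Phi}),
\begin{equation}\label{Tp}
|T_ip|=\Big|\sum_{j\ne i}a_{ij}\big(p(\Phi_{U_i}(U_j))-p(\Phi(U_j))\big)\Big|\le C\delta^\gamma\sup_{\cB(X_i,C\delta)}\|\nabla p\| .
\end{equation}
For $g\in\cK$, (\ref{weights}) also gives $|g(X_i)-T_ig|\le C(n\delta^s)^{-1/2}$ and $|T_i(g-g_{X_i})|\le C\delta^\beta$. Hence
\begin{equation}\label{res}
|g(X_i)-T_ig_{X_i}|\le C\big((n\delta^s)^{-1/2}+\delta^\beta\big).
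\end{equation}
By (\ref{Tp}) and (\ref{grad}), $|T_ig_{X_i}|\le C\delta^\gamma$. As $\gamma\le\beta$, we get $\Omega_i\le C((n\delta^s)^{-1/2}+\delta^\gamma)$ for every good $i$. Together with (\ref{good}), this proves (\ref{tail2}).

\medskip
{\it Step 3: counting.} Let $\tau$ be as in (\ref{tail1}). Fix a ball $\cB(z,r)$ of the cover, and let $\mathcal I$ be the set of good $i$ with $X_i\in\cB(z,r)$. By (\ref{Tp}) and (\ref{grad}), $|T_i(g_{X_i}-g_z)|\le Cr^{\beta-1}\delta^\gamma$ for $i\in\mathcal I$. So (\ref{res}) yields
$$
|g(X_i)-T_ig_z|\le C\tau,\qquad\forall\ g\in\cK,\ i\in\mathcal I .
$$
The vectors $(T_ig_z)_{i\in\mathcal I}$ lie in the space $\{(T_ip)_{i\in\mathcal I}:\deg p\le\lb\}$, whose dimension is bounded in terms of $d$ and $\beta$. By Lemma \ref{lem:env}, for a suitable $C_1$, at most $C/\tau^2$ indices in $\mathcal I$ have $\Omega_i>C_1\tau$.

Consequently, at most $CN/\tau^2$ of the events
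$$\{i\text{ is good},\ X_i\in S,\ \Omega_i>C_1\tau\},\qquad i=1,\dots,n+1,$$
can occur together. By exchangeability they have the same probability, which is therefore at most $CN/(n\tau^2)$. Taking $i=n+1$ and using (\ref{good}), we obtain (\ref{tail1}).

\subsection{Proof of the upper bounds}\label{sec:up}

Let $b$ be the effective smoothness in the claimed rate. Put
$$
\delta=n^{-1/(2b+s)},\qquad t=\delta^b,\qquad\text{so that}\quad n\delta^s=t^{-2},\quad t^{1+\alpha}=\psi_n(b).
$$
We apply (\ref{red}) with $a=C_1t$.

For Theorem \ref{th:ar}(ii), $b=\gamma=\beta$. By (\ref{tail2}), the expectation in (\ref{red}) is at most $Ce^{-c/t^2}$, and the bound follows.

In the remaining cases $b\le\beta$. We will choose $r\in[\delta,1]$ and a set $S$ covered by $N$ balls of radius $r$ such that
\begin{equation}\label{need}
r^{\beta-1}\delta^\gamma\le t,\qquad N\delta^s\le Ct^\alpha .
\end{equation}
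Then (\ref{tail1}) holds for every $\tau\ge t$. Note that $ye^{-y^2/\omega^2}\le\omega$ for $y\ge0$, and that $\omega_n\le1/2$. Integrating (\ref{tail1}), we see that the event $\{X\in S\}$ contributes to the expectation in (\ref{red}) at most
\begin{equation}\label{onS}
\E\big(\omega_n(X)\one_{\{\omega_n(X)>C_1t,\ X\in S\}}\big)\le\frac{CN}{nt}+Ce^{-c/t^2}=CtN\delta^s+Ce^{-c/t^2}\le Ct^{1+\alpha}.
\end{equation}

{\it Theorems \ref{th:mm}, \ref{th:ar}(i) and \ref{th:graph}.} Here $b=\min\{\beta,b_\gamma\}$, with $\gamma=1$ in the first two theorems. The condition $\alpha\gamma\le s$ is equivalent to $\alpha b_\gamma\le s$. Hence
\begin{equation}\label{theta1}
\theta=1-\alpha b/s
\end{equation}
belongs to $[0,1)$. Take $r=\delta^\theta$. The inequality $b\le b_\gamma$ is equivalent to $\theta(\beta-1)+\gamma\ge b$, which is the first part of (\ref{need}). Let $S$ be the support of $P_X$. By (MM), a maximal subset of $S$ with mutual distances greater than $r$ has $N\le Cr^{-s}$ points. So $N\delta^s\le C\delta^{s(1-\theta)}=Ct^\alpha$, and (\ref{onS}) completes the proof. Finally, $b_\gamma\ge\beta$ is a rearrangement of (\ref{thr}).

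\medskip
{\it Theorems \ref{th:noties} and \ref{th:noties2}.} The number
\begin{equation}\label{theta2}
\theta=\frac{s-\alpha\gamma}{s-\alpha\gamma+\alpha(\beta-1)}\in[0,1)
\end{equation}
satisfies
\begin{equation}\label{id}
b_\gamma^\circ=\gamma+\theta(\beta-1),\qquad s-\theta(s-\alpha\gamma)=\alpha b_\gamma^\circ .
\end{equation}
Take $\gamma=1$, $b=b_1^\circ$ and $r=\delta^\theta$. Let $S$ be the set of points of the support where $|\zeta|\le r$, and consider a maximal subset of $S$ with mutual distances greater than $r$. The $N$ balls of radius $r/2$ around its points are disjoint. They lie in $\{|\zeta|\le Cr\}$, which has mass at most $Cr^\alpha$ because there are no ties. By (MM), $N\le Cr^{\alpha-s}$. Now (\ref{id}) gives (\ref{need}), so (\ref{onS}) holds.

Outside $S$ we have $|\zeta(X)|>r$ almost surely. Since $b\ge1$, we may use (\ref{tail2}) with $\tau=\delta$. The event $\{X\notin S\}$ therefore contributes at most
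$$Ce^{-c/t^2}+\exp(-\delta^{2\theta-2}/C_1^2).$$
As $\theta<1$, this decreases faster than any power of $n$.

\subsection{Proof of the lower bounds}\label{sec:low}

The minimax risk is nonincreasing in $n$, so we may assume that $n$ is large. Each construction has an effective smoothness $b$, a ratio $\lambda\in(0,1/2]$ and an exponent $\theta\in[0,1)$. Let $J$ be the smallest integer with $\lambda^J\le n^{-1/(2b+s)}$, and set
$$
I=[\theta J],\qquad\delta=\lambda^J,\qquad r=\lambda^I\asymp\delta^\theta .
$$
For large $n$ we have $J\ge I+2$. Let $\eps>0$ be a small constant.

We will construct a marginal, functions $\eta_\sigma$, and $m$ disjoint sets $S_j$ of equal mass $w$. On $S_j$ we will have $\eta_\sigma=1/2+\sigma_jt$, and on the rest of the support $\eta_\sigma$ will not depend on $\sigma$. Moreover,
\begin{equation}\label{scheme}
t\asymp\eps\delta^b,\qquad w\asymp\delta^s,\qquad mw\asymp\delta^{\alpha b}.
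\end{equation}
The left side of (\ref{info}) is then $4nwt^2\le C\eps^2$, which is at most $1/2$ for small $\eps$. Lemma \ref{lem:ass} gives the lower bound $c\eps\psi_n(b)$. It remains to check that the distributions belong to the class. Note that
\begin{equation}\label{mw}
mw\le C\eps^{-\alpha}t^\alpha ,
\end{equation}
so the sets $S_j$ are compatible with (MA) when $C_0$ is large.

Smoothness will follow from a standard fact. Let $G$ be infinitely differentiable with compact support, let $a\ge1$, and suppose that the functions $G((\cdot-z_j)/\rho)$ have disjoint supports. Then
\begin{equation}\label{bump}
\rho^a\sum_j\pm G((\cdot-z_j)/\rho)\ \text{ is $a$-H\"older, with a constant depending only on $G$ and $a$.}
\end{equation}
Indeed, the derivatives of order $i$ are bounded by $C\rho^{a-i}$. If $\|x-x'\|\le\rho$, apply Taylor's formula with remainder of order $\lfloor a\rfloor+1$. Otherwise, bound each term separately. In every construction, (\ref{bump}) shows that $\eta_\sigma-1/2\in\cG$ and $1/4\le\eta_\sigma\le3/4$ for small $\eps$. We also fix an infinitely differentiable function $\xi$ on $\R$, with compact support, such that $\xi(y)=y$ on $[0,1]$.

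\medskip
{\it Regular measures with isolated patches.} Let $k\ge s$ be an integer and $\lambda=2^{-k/s}$. The cube of level $0$ is $[0,1]^k$. A cube of level $j$ has side $\lambda^j$, and its $2^k$ children are the cubes of side $\lambda^{j+1}$ at its corners. Let $\nu$ be the probability measure giving mass $2^{-kj}=\lambda^{js}$ to each cube of level $j$. For $s=k$ this is the Lebesgue measure on $[0,1]^k$.

The {\it core} $Q'$ of a cube $Q$ is the grandchild that becomes $[\lambda-\lambda^2,\lambda]^k$ when $Q$ is rescaled to $[0,1]^k$. Fix an infinitely differentiable $\chi$ with values in $[0,1]$, supported in $(0,1)^k$ and equal to $1$ on $[\lambda-\lambda^2,\lambda]^k$. Let $\chi_Q$ be its copy rescaled to $Q$.

Given a family $\cD$ of cubes of level $J$, define $\nu_\cD$ by replacing $\nu|_D$ with $4^k\nu|_{D'}$ for each $D\in\cD$. Thus all the mass of $D$ moves to its core. A cube of level $j$ has $\nu_\cD$-mass either zero or in $[\lambda^{js},4^k\lambda^{js}]$. Every point of the support lies in a cube of positive mass at each level, and a ball of radius $\rho\asymp\lambda^j$ meets a bounded number of cubes of level $j$. Hence $\nu_\cD$ satisfies (AR), with $\kappa$ depending only on $k$ and $s$. A point of its support either lies in a core $D'$ with $D\in\cD$, or lies outside the interiors of all $D\in\cD$.

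\medskip
{\it Theorem \ref{th:graph} when $b_\gamma<\beta$, and Theorem \ref{th:ar}(i).} Take $k=\lceil s\rceil\le d-1$, $b=b_\gamma$, and $\theta$ as in (\ref{theta1}). Then $\theta(\beta-1)+\gamma=b$. For each of the $m=r^{-s}$ cubes $Q$ of level $I$, choose a cube $D_Q\subset Q'$ of level $J$. Let $\cD$ be the family of these cubes and let $U\sim\nu_\cD$. Set
$$
X=(U,\varphi_1(U),0,\dots,0),\qquad\varphi_1=\delta^\gamma\sum_Q\chi_{D_Q}.
$$
By (\ref{bump}), the graph assumption of order $\gamma$ holds. For $x=(u,y,\dots)$ with $u\in\R^k$ and $y\in\R$, define
\begin{equation}\label{eta1}
\eta_\sigma(x)=\frac12+\eps r^\beta\xi(y/r)\sum_Q\sigma_Q\chi_Q(u).
\end{equation}
Let $S_Q$ be the part of the support where $u\in D_Q'$. It has mass $w=\delta^s$. On $S_Q$ we have $y=\delta^\gamma\le r$ and $\chi_Q(u)=1$, so
$$\eta_\sigma=1/2+\sigma_Qt,\qquad t=\eps r^{\beta-1}\delta^\gamma .$$
On the rest of the support $y=0$ and $\eta_\sigma=1/2$. Since $mw\asymp\delta^{s(1-\theta)}=\delta^{\alpha b}$, we have (\ref{scheme}), and (MA) follows from (\ref{mw}). The case $\gamma=1$ gives Theorem \ref{th:ar}(i), because the graph assumption implies (AR).

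\medskip
{\it Theorem \ref{th:graph} when $b_\gamma\ge\beta$, and Theorem \ref{th:ar}(ii).} This is the hypercube of AT, placed on $\nu$. In both cases $\alpha\beta\le s$. Take $b=\beta$ and $k=\lceil s\rceil$, and let $\cD$ consist of $m=\lceil\delta^{\alpha\beta-s}\rceil$ cubes of level $J$. Let $X$ be $U\sim\nu_\cD$, completed by zero coordinates if $k<d$. Set
$$\eta_\sigma=\frac12+\eps\delta^\beta\sum_{D\in\cD}\sigma_D\chi_D(u).$$
The cores of the cubes in $\cD$ satisfy (\ref{scheme}), and $\eta_\sigma=1/2$ on the rest of the support.

\medskip
{\it Theorem \ref{th:mm}.} Take $k=d$, $b=b_1$, and $\theta$ as in (\ref{theta1}). For each cube $Q$ of level $I$, let $z_Q$ be the lowest corner of $Q'$. Let $e_1$ be the first coordinate vector. Put mass $r^s-\delta^s$ at $z_Q$ and mass $\delta^s$ at $z_Q+\delta e_1\in Q'$.

Each atom has mass at least $\delta^s$. A ball of radius $\delta$ around either atom of $Q$ has mass at least $r^s$. Each cube of level $j\le I$ has mass $\lambda^{js}$. These three facts give (MM) for radii at most $\delta$, between $\delta$ and $r$, and at least $r$, respectively. The function
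$$
\eta_\sigma(x)=\frac12+\eps r^{\beta-1}\sum_Q\sigma_Q\,e_1^T(x-z_Q)\,\chi_Q(x)
$$
equals $1/2$ at $z_Q$, and $1/2+\sigma_Q\eps r^{\beta-1}\delta$ at $z_Q+\delta e_1$. As before, (\ref{scheme}) and (MA) hold with $m=r^{-s}$ and $w=\delta^s$.

\medskip
{\it Theorem \ref{th:noties}.} Here we use $\lambda=1/2$, $k=d-1$, $b=b_1^\circ$, and $\theta$ as in (\ref{theta2}) with $\gamma=1$. By assumption $\vartheta=(s-\alpha)/k\in[0,1]$. Define sets $E_j\subset2^{-j}\mathbb Z^k$ by $E_0=\{0\}$ and
$$
E_j=\begin{cases}E_{j-1}+\{0,2^{-j}\}^k&\text{if }j\le I\text{ and }[j\vartheta]>[(j-1)\vartheta],\\ E_{j-1}&\text{otherwise.}\end{cases}
$$
The sets are nested, and $\mathrm{card}\,E_j\le2^{j(s-\alpha)}$. We have $m=\mathrm{card}\,E_I\asymp r^{\alpha-s}$. Every point of $E_I$ is within $\sqrt k\,2^{-j}$ of $E_j$.

In $\R^k\times\R$, give weight $2^{-js}$ to each point $(v,2^{-j})$ with $v\in E_j$ and $0\le j\le J$. Call these the atoms of level $j$. Give weight $\delta^s$ to each of the $m$ {\it satellites} $(v+\delta e_1,0)$, $v\in E_I$. Level $j$ has total weight at most $2^{-j\alpha}$. So the sum of all weights lies in $[1,C]$, and we normalize it to obtain $P_X$.

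An atom of level $j'$ is within $C2^{-j}$ of an atom of level $j$ for every $j\le j'$. The same is true of a satellite, with $j'=J$. This gives (MM) for radii at least $C2^{-j'}$. For smaller radii, the mass of the point itself suffices.

Let $G$ be infinitely differentiable and supported in $(-1/2,1/2)^k$, with $G(u)=u_1$ for $\|u\|\le1/4$. Put
$$
\eta_\sigma(u,y)=\frac12+\eps\xi(y)+\eps r^\beta\sum_{v\in E_I}\sigma_vG\Big(\frac{u-v}r\Big).
$$
The sum vanishes for $u\in E_I$, so $\eta_\sigma=1/2+\eps2^{-j}$ at the atoms of level $j$. At the satellites $\eta_\sigma=1/2+\sigma_vt$, with $t=\eps r^{\beta-1}\delta$. There are no ties, and (\ref{scheme}) follows from (\ref{id}). For any $a>0$, the levels with $\eps2^{-j}\le a$ have total mass at most $C(a/\eps)^\alpha$. With (\ref{mw}), this proves (MA).

If $s=d$, spread each point mass uniformly over a ball of radius $\rho_0\le\delta$. Assumption (MM) persists. For radii $\rho\ge4\rho_0$, it follows from (MM) for the discrete measure at radius $\rho/2$. For $\rho<4\rho_0$, the mass is at least $c\delta^d(\rho/\rho_0)^d\ge c\rho^d$. The functions $\eta_\sigma$ have a common Lipschitz constant. So for $\rho_0$ small enough, depending on $n$, the balls are disjoint, $\eta_\sigma-1/2$ changes by a factor between $1/2$ and $2$ on each of them, and (\ref{info}) still holds. Lemma \ref{lem:ass} applies with $t/2$ in place of $t$.

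\medskip
{\it Theorem \ref{th:noties2}.} We return to the cubes with $k=\lceil s\rceil\le d-2$ and $\lambda=2^{-k/s}$. Take $b=b_\gamma^\circ$ and $\theta$ as in (\ref{theta2}). Starting from $\cQ_0=\{[0,1]^k\}$, form $\cQ_j$ by keeping either all children or one child of each cube in $\cQ_{j-1}$, in such a way that
$$
\mathrm{card}\,\cQ_j=2^{k[j(1-\alpha\gamma/s)]}\asymp\lambda^{-j(s-\alpha\gamma)},\qquad j\le I.
$$
For each of the $m\asymp r^{\alpha\gamma-s}$ cubes $Q\in\cQ_I$, choose a cube $D_Q\subset Q'$ of level $J$. Define $\cD$ and $\varphi_1$ as before, using only these cubes, and let $F=\bigcup_QD_Q'$.

There is a regularized distance $\Delta\asymp\dist(\cdot,F)$, infinitely differentiable outside $F$, whose derivatives of order $i$ are bounded by $C_i\dist(\cdot,F)^{1-i}$. The constants do not depend on $F$ [Stein (1970), Chapter VI, Theorem 2]. Let $\varphi_2$ be $\Delta^\gamma$ multiplied by a fixed smooth compactly supported cutoff that is a positive constant on $[0,1]^k$, chosen so that $0\le\varphi_2\le1$. The derivatives of order $i$ of $\varphi_2$ are bounded by $C\dist(\cdot,F)^{\gamma-i}$ outside $F$, and those of order at most $\lgam$ extend by zero to $F$. The proof of (\ref{bump}), with $\rho=\dist(x,F)/2$, shows that $\varphi_2\in\Sigma(\gamma,C,\R^k)$.

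Let $U\sim\nu_\cD$ and $X=(U,\varphi_1(U),\varphi_2(U),0,\dots,0)$. For $x=(u,y,z,\dots)$, let $\eta_\sigma(x)$ be $\eps\xi(z)$ plus the right side of (\ref{eta1}), with the sum taken over $\cQ_I$. On the part of the support where $u\in D_Q'$, we have $z=0$ and $\eta_\sigma=1/2+\sigma_Qt$, with $t=\eps r^{\beta-1}\delta^\gamma$. So (\ref{scheme}) follows from (\ref{id}). On the rest of the support,
$$
y=0,\qquad\dist(u,F)\ge c\delta,\qquad\eta_\sigma-1/2=\eps\varphi_2(u)\asymp\eps\,\dist(u,F)^\gamma .
$$
In particular, there are no ties. By (\ref{mw}), Assumption (MA) follows once we show that
$$
\nu_\cD\big(\dist(\cdot,F)\le\rho\big)\le C\rho^{\alpha\gamma},\qquad c\delta\le\rho\le1 .
$$
If $\rho\le r$, the set in question is covered by $m$ balls of radius $C\rho$. Its mass is at most $Cr^{\alpha\gamma-s}\rho^s\le C\rho^{\alpha\gamma}$. If $\rho>r$, choose $j\le I$ with $\lambda^j\asymp\rho$. Since $F$ is contained in the union of the cubes of $\cQ_j$, the set is covered by $C\rho^{\alpha\gamma-s}$ balls of radius $C\rho$, which gives the same bound. This proves the lower bound on $\cP_\gamma^\circ$. The case $\gamma=1$ also gives it on $\cP_A^\circ$.

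\end{document}
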